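# A Short Proof of the $O(1/T)$ Rate for Mixed Optimization of Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradients alone minimize a smooth convex function at the rate $O(1/\sqrt T)$. For an average of smooth convex losses on a bounded convex domain, Mahdavi, Zhang and Jin stated that $O(\ln T)$ additional full gradients improve the rate to $O(1/T)$ with high probability. We give a short proof of this guarantee, with the same assumptions, oracle counts and confidence level, and with a smaller constant. The main observation is that a *bounded* potential turns a one-step bound in expectation into an exponential tail bound, so Markov's inequality is the only tail estimate needed. The proof takes about a page when the losses are smooth on the whole space. Two more short lemmas cover losses that are smooth only on the domain. The algorithm we analyze is a form of SVRG++, rather than the original MixedGrad. Some change is necessary: with its stated parameters, MixedGrad fails to converge to the minimizer of a one-dimensional quadratic.

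## 1 Introduction

Training a model on $n$ examples commonly leads to the problem

$$\min_{w\in\mathcal W}\ \mathcal G(w):=\frac1n\sum_{i=1}^n g_i(w),\tag{1}$$

where $\mathcal W$ is a bounded closed convex set and each loss $g_i$ is smooth and convex, as in least squares or logistic regression. No strong convexity is assumed. Gradient descent solves (1) at the rate $O(1/T)$, but reads all the data at every step. Stochastic gradient descent reads one example per step, and its noise slows the rate to $O(1/\sqrt T)$.

The *mixed optimization* model of Mahdavi, Zhang and Jin [1, 2] counts the two kinds of access separately:

- the stochastic oracle $\mathcal O_s$ supplies a loss $g_i$, with $i$ uniform and independent of the past;
- the full gradient oracle $\mathcal O_f$ supplies $\nabla\mathcal G(w)$ at a requested point $w\in\mathcal W$.

Their main theorem asserts that $T$ calls to $\mathcal O_s$ and $O(\ln T)$ calls to $\mathcal O_f$ give error $O(1/T)$ with high probability. Their argument combines decreasing regularization, shrinking domains, an induction on moving minimizers, and Bernstein's inequality for martingales. The simpler later analyses that we know of bound the expected error. We therefore ask:

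> *Can the high-probability guarantee be proved as easily as a bound in expectation?*

It can. We measure the squared distance to the optimum *before* projecting onto $\mathcal W$. Expanding two squares gives the expected change of this potential. The potential is also bounded, and then $1+x\le e^x$ converts that estimate into a tail bound.

**Outline.** Section 2 discusses earlier work, and Section 3 lists the assumptions. Section 4 presents the algorithm and the main theorem, which is proved in Section 5. Section 6 closes with open questions. The appendix contains the counterexample to MixedGrad.

## 2 Related Work

**Variance Reduction.** Correcting a stochastic gradient by a full gradient at a snapshot point goes back to [1, 3, 4]. Our variance bound (6) is that of Johnson and Zhang [3], which Xiao and Zhang [5] extended to constrained problems.

The closest work, and the simplest earlier proof we know of for these oracle counts, is the analysis of SVRG++ by Allen-Zhu and Yuan [6]. We take from it both the algorithm and the idea of charging the error of a snapshot to the preceding epoch. That analysis uses the descent lemma, a three-point inequality and Young's inequality, and then telescopes within and across epochs. It allows a general proximal term, but its conclusion is in expectation. The bound for multi-stage AdaSVRG [7] is also in expectation. Our one-step estimate needs none of these three inequalities. Working with the unprojected iterate is the normal-map viewpoint of Robinson [8].

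**High-Probability Bounds.** The usual way to obtain a tail bound is to retain the linear and quadratic noise terms and control them by a martingale inequality such as Freedman's [9]. Recent high-probability analyses of variance reduction include [10], for SAG and SAGA, and [11], for a general family of estimators. We replace the concentration step by Lemma 1. It is an elementary variant of the classical fact that the increasing process of a bounded supermartingale has exponential moments [12, 13]. Our contribution is its use here, not the principle itself.

**Smoothness on a Domain.** The analysis in [6] assumes smoothness on all of $\mathbb R^d$, whereas [2] assumes it only on $\mathcal W$. Drori [14] showed that these assumptions differ: inequality (3) below, on which the standard SVRG analysis rests, can fail under the weaker one. We treat both cases. The weaker one uses an auxiliary sequence driven by the noise, a device of Nemirovski, Juditsky, Lan and Shapiro [15].

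## 3 Preliminaries

Norms are Euclidean. The domain $\mathcal W\subset\mathbb R^d$ is closed, convex, and contained in a ball of radius $R$, and $\Pi$ is the projection onto it. The losses are convex and differentiable on a neighborhood of $\mathcal W$.

**Definition 1 (Smoothness).** A differentiable function $f$ is *$\beta$-smooth on a convex set $K$* if
$$f(w)\le f(w')+\langle\nabla f(w'),w-w'\rangle+\tfrac\beta2\|w-w'\|^2\qquad\text{for all }w,w'\in K.$$

Every $g_i$ is assumed $\beta$-smooth on $\mathcal W$. We may suppose that $\mathcal W$ has nonempty interior. Otherwise we work in its affine hull, since gradient components orthogonal to the hull do not affect projected iterates.

We use two standard facts about a differentiable convex function $f$. If $f$ is $\beta$-smooth on $\mathcal W$, then

$$\|\nabla f(w)-\nabla f(w')\|^2\le\beta\langle\nabla f(w)-\nabla f(w'),w-w'\rangle\qquad(w,w'\in\mathcal W).\tag{2}$$

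This is the Baillon–Haddad theorem on the interior of $\mathcal W$ (see [16, Theorem 3.1] or [17, Theorem 3.1]), extended to the boundary by continuity of $\nabla f$. In particular, $\nabla f$ is $\beta$-Lipschitz on $\mathcal W$. If $f$ is convex and $\beta$-smooth on all of $\mathbb R^d$, then also [18, Theorem 2.1.5]

$$\|\nabla f(w)-\nabla f(w')\|^2\le2\beta\big(f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle\big).\tag{3}$$

Fix a minimizer $w_*$ of (1) and let $a=\nabla\mathcal G(w_*)$, so that $\langle a,w-w_*\rangle\ge0$ on $\mathcal W$. Define

$$e(w)=\mathcal G(w)-\mathcal G(w_*),\qquad V(w)=\frac1{\beta n}\sum_{i=1}^n\|\nabla g_i(w)-\nabla g_i(w_*)\|^2 .$$

The Lipschitz property gives $V\le4\beta R^2$ on $\mathcal W$.

## 4 Mixed Stochastic/Deterministic Gradient Descent

The algorithm is one run of projected stochastic gradient descent with a constant step size. Each epoch is four times as long as the preceding one, whose average it uses as its snapshot. Apart from parameters, indexing and the initial step, this is SVRG++ [6].

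**Algorithm 1.**

*Input:* a point $u_1\in\mathcal W$ and integers $m,T_1\ge1$.

Set $\eta=1/(100\beta)$, $T_k=4^{k-1}T_1$ and $T=T_1(4^m-1)/3$. Split $\{1,\dots,T\}$ into consecutive intervals $I_1,\dots,I_m$ with $|I_k|=T_k$. For $k=1,\dots,m$:

1. Obtain $\nabla\mathcal G(u_k)$ from $\mathcal O_f$. If $k=1$, set $x_1=u_1-\eta\nabla\mathcal G(u_1)$.
2. For each $t\in I_k$ in order, obtain $g_{i_t}$ from $\mathcal O_s$ and set
$$w_t=\Pi(x_t),\qquad v_t=\nabla g_{i_t}(w_t)-\nabla g_{i_t}(u_k)+\nabla\mathcal G(u_k),\qquad x_{t+1}=w_t-\eta v_t .$$
3. Set $u_{k+1}=\frac1{T_k}\sum_{t\in I_k}w_t$.

*Output:* $u_{m+1}$.

The algorithm makes $T$ calls to $\mathcal O_s$ and $m=O(\ln T)$ calls to $\mathcal O_f$. Its last epoch has length $T_m\ge3T/4$.

**Theorem 1.** *Let $\mathcal W$ be a closed convex set in a ball of radius $R$, let each $g_i$ be convex and $\beta$-smooth on $\mathcal W$, and let $\delta\in(0,1)$.*

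*(a) If the losses are convex and $\beta$-smooth on all of $\mathbb R^d$, then with probability at least $1-\delta$,*
$$e(u_{m+1})\le\frac{\beta R^2}{T_m}\Big(625\ln\frac2\delta+T_1\Big).$$

*(b) Without this extra assumption, with probability at least $1-2\delta$,*
$$e(u_{m+1})\le\frac{\beta R^2}{T_m}\Big(3125\ln\frac{9m}\delta+T_1\Big).$$

*In particular, if $\delta\le e^{-9/2}$ and $T_1=\lfloor300\ln(m/\delta)\rfloor$, then with probability at least $1-2\delta$,*
$$\mathcal G(u_{m+1})-\min_{w\in\mathcal W}\mathcal G(w)\le\frac{17\beta R^2}{2^{2m-2}}.\tag{4}$$

Bound (4) is the guarantee stated in Theorem 1 of [1, 2], with $17$ in place of $80$. It follows from (b): with $L=\ln(m/\delta)\ge9/2$, we have $\ln(9m/\delta)\le3L/2$ and $T_1\ge299L$. Part (a), with $T_1=1$, also removes the factor $\ln m$ and the need to know $\delta$ in advance.

## 5 Convergence Analysis

Let $\mathbb E_t$ denote expectation given $i_1,\dots,i_{t-1}$, so that $\mathbb E_tv_t=\nabla\mathcal G(w_t)$. Put

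$$s_t=\nabla\mathcal G(w_t)+\frac{x_t-w_t}{\eta},\qquad q_t=\langle s_t,w_t-w_*\rangle,\qquad\sigma_t^2=\mathbb E_t\|v_t-a\|^2 .$$

Since $w_t=\Pi(x_t)$, we have $\langle x_t-w_t,w_t-z\rangle\ge0$ for every $z\in\mathcal W$. Hence

$$\langle\nabla\mathcal G(w_t),w_t-z\rangle\le\langle s_t,w_t-z\rangle\qquad(z\in\mathcal W).\tag{5}$$

Taking $z=w_*$ and using convexity gives $0\le e(w_t)\le q_t$.

Next, write $d_i(w)=\nabla g_i(w)-\nabla g_i(w_*)$. For $t\in I_k$,
$$v_t-a=d_{i_t}(w_t)-\big(d_{i_t}(u_k)-\mathbb E_td_{i_t}(u_k)\big).$$
Centering does not increase a second moment, so $\sigma_t^2\le2\beta V(w_t)+2\beta V(u_k)$. That is,

$$\eta\sigma_t^2\le\frac{V(w_t)+V(u_k)}{50}\qquad(t\in I_k).\tag{6}$$

The analysis rests on the following estimate, proved in Section 5.1.

**Theorem 2.** *Under the assumptions of Section 3, fix an interval $I\subseteq\{1,\dots,T\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
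$$\sum_{t\in I}q_t\le500\beta R^2\ln\frac2\delta+\sum_{t\in I}\eta\sigma_t^2 .$$

**Proof of Theorem 1(a).** Let $S=\sum_{t=1}^Tq_t$. Averaging (3) over the losses with $w'=w_*$ gives $V\le2e$ on $\mathcal W$. Thus $\sum_tV(w_t)\le2S$, and by Jensen's inequality,
$$T_{k+1}V(u_{k+1})\le8T_k\,e(u_{k+1})\le8\sum_{t\in I_k}q_t\qquad(k<m).$$
Also $T_1V(u_1)\le4\beta R^2T_1$. Apply Theorem 2 once, to the whole run, and insert (6). With probability at least $1-\delta$,
$$S\le500\beta R^2\ln\frac2\delta+\frac{2S+8S+4\beta R^2T_1}{50}.$$
Therefore $T_m\,e(u_{m+1})\le S\le\beta R^2\big(625\ln\frac2\delta+T_1/10\big)$. $\square$

### 5.1 Proof of Theorem 2

**Lemma 1.** *Let $C>0$, and let $X_t\in[0,C]$ and $A_t,B_t\ge0$ be determined by $i_1,\dots,i_{t-1}$. Suppose that*
$$\mathbb E_tX_{t+1}\le X_t-2A_t+B_t$$
*for all $t$ in a fixed interval $I$. Then $\sum_{t\in I}(A_t-B_t)\le C\ln(2/\delta)$ with probability at least $1-\delta$.*

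*Proof.* Since $C\le C+X_t\le2C$,
$$\mathbb E_t[C+X_{t+1}]\le(C+X_t)\Big(1-\frac{A_t}C+\frac{B_t}C\Big)\le(C+X_t)\exp\Big(-\frac{A_t-B_t}{C}\Big).$$
So $(C+X_t)\exp\big(\sum_{j\in I,\,j<t}(A_j-B_j)/C\big)$ is a supermartingale whose initial value is at most $2C$. It follows that $\mathbb E\exp\big(\sum_{t\in I}(A_t-B_t)/C\big)\le2$. Now apply Markov's inequality. $\square$

To prove Theorem 2, let $x_*=w_*-\eta a$ and $X_t=\|x_t-x_*\|^2$. We have
$$x_{t+1}-x_*=(w_t-w_*)-\eta(v_t-a),\qquad x_t-x_*=(w_t-w_*)+(x_t-w_t+\eta a).$$
The Lipschitz property gives $\|v_t-a\|\le4\beta R$ and $\|\nabla\mathcal G(u_1)-a\|\le2\beta R$. Hence, for all $t\ge1$,

$$\|x_t-x_*\|\le2.04R,\qquad\text{so}\qquad X_t\le5R^2.\tag{7}$$

Expanding the two squares, and dropping a nonnegative term from the second, gives
$$\begin{aligned}\mathbb E_tX_{t+1}&=\|w_t-w_*\|^2-2\eta\langle\nabla\mathcal G(w_t)-a,\,w_t-w_*\rangle+\eta^2\sigma_t^2,\\ X_t&\ge\|w_t-w_*\|^2+2\langle x_t-w_t+\eta a,\,w_t-w_*\rangle .\end{aligned}$$
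Subtracting, we obtain $\mathbb E_tX_{t+1}\le X_t-2\eta q_t+\eta^2\sigma_t^2$. Apply Lemma 1 with $C=5R^2$, $A_t=\eta q_t$ and $B_t=\eta^2\sigma_t^2$, and divide by $\eta$. $\square$

This completes the proof for losses that are smooth on $\mathbb R^d$.

### 5.2 Proof of Theorem 1(b)

When the losses are smooth only on $\mathcal W$, we lose the inequality $V\le2e$. We control $V$ instead by the linearized regret of an epoch,
$$\Gamma_k=\max_{z\in\mathcal W}\sum_{t\in I_k}\langle\nabla\mathcal G(w_t),w_t-z\rangle .$$
By convexity and (5),

$$T_k\,e(u_{k+1})\le\Gamma_k\le\sum_{t\in I_k}q_t+2R\,\Big\|\sum_{t\in I_k}s_t\Big\|.\tag{8}$$

**Lemma 2.** *For every $k$, we have $\sum_{t\in I_k}V(w_t)\le\Gamma_k$ and $T_kV(u_{k+1})\le4\Gamma_k$.*

*Proof.* By (2) and the optimality of $w_*$, we have $V(w_t)\le\langle\nabla\mathcal G(w_t),w_t-w_*\rangle$. This gives the first claim. For the second, let $u=u_{k+1}$. Writing $d_i(u)=d_i(w_t)+(\nabla g_i(u)-\nabla g_i(w_t))$ and using (2) again, we get
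$$V(u)\le2V(w_t)+2\langle\nabla\mathcal G(w_t)-\nabla\mathcal G(u),w_t-u\rangle .$$
Sum over $t\in I_k$. The terms containing $\nabla\mathcal G(u)$ cancel because $u$ is the mean of the $w_t$, and what remains is at most $2\Gamma_k+2\Gamma_k$. $\square$

Theorem 2 bounds the first term on the right of (8). Another use of Lemma 1 bounds the second.

**Lemma 3.** *Fix an interval $I\subseteq\{1,\dots,T\}$. With probability at least $1-\delta$,*
$$2R\,\Big\|\sum_{t\in I}s_t\Big\|\le500\beta R^2\Big(\ln\frac2\delta+3\Big)+\sum_{t\in I}\eta\sigma_t^2 .$$

*Proof.* The noise $\xi_t=v_t-\nabla\mathcal G(w_t)$ satisfies $\mathbb E_t\xi_t=0$, $\mathbb E_t\|\xi_t\|^2\le\sigma_t^2$ and $\|\xi_t\|\le4\beta R$. Let $P$ be the projection onto the ball of radius $2R$ about the origin. Starting from $y_t=0$ at the first index of $I$, define
$$y_{t+1}=Py_t+\eta\xi_t,\qquad p_t=\|y_t-Py_t\|.$$
Then $\|y_t\|\le2.04R$. If $p_t>0$, then $\|Py_t\|=2R$ and $\|y_t\|=2R+p_t$. So in every case $\|Py_t\|^2\le\|y_t\|^2-4Rp_t$, and
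$$\mathbb E_t\|y_{t+1}\|^2\le\|y_t\|^2-4Rp_t+\eta^2\sigma_t^2 .$$
By Lemma 1, with probability at least $1-\delta$,
$$2R\sum_{t\in I}p_t\le5R^2\ln\frac2\delta+\sum_{t\in I}\eta^2\sigma_t^2 .$$

Since $x_{t+1}=x_t-\eta s_t-\eta\xi_t$, the noise cancels when we add the two sequences:
$$\eta s_t=(x_t+y_t)-(x_{t+1}+y_{t+1})-(y_t-Py_t).$$
Summing and using (7) gives $\eta\|\sum_{t\in I}s_t\|\le3(2.04R)+\sum_{t\in I}p_t$. Multiply by $2R/\eta$ and insert the bound on $\sum_tp_t$. $\square$

To finish, apply Theorem 2 and Lemma 3 to each epoch, with $\delta/m$ in place of $\delta$. All $2m$ bounds hold with probability at least $1-2\delta$.

Set $\Gamma_0=\beta R^2T_1/4$. Then $T_kV(u_k)\le16\Gamma_{k-1}$ for every $k$, by $V\le4\beta R^2$ when $k=1$ and by Lemma 2 otherwise. Using (8), (6), Lemma 2 and $\ln2+\frac32\le\ln9$, we get
$$\Gamma_k\le1000\beta R^2\ln\frac{9m}\delta+\frac{\Gamma_k+16\Gamma_{k-1}}{25}\qquad(1\le k\le m).$$
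Let $M$ be the largest of $\Gamma_0,\dots,\Gamma_m$. Either $M=\Gamma_0$, or this inequality gives $\frac8{25}M\le1000\beta R^2\ln(9m/\delta)$. In both cases
$$T_m\,e(u_{m+1})\le M\le\beta R^2\Big(3125\ln\frac{9m}\delta+T_1\Big).\qquad\square$$

## 6 Conclusions and Open Questions

For smooth convex losses on a bounded convex domain, the high-probability rate of mixed optimization follows from the standard variance bound and a short lemma on bounded potentials. It needs no regularization, shrinking of the domain, or Bernstein-type inequality.

Our analysis leaves two questions. The first is whether the factor $\ln m$ in Theorem 1(b) can be removed, as it is in part (a). The second is whether an equally short argument works on unbounded domains, with $R$ replaced by the initial distance to a minimizer.

## Appendix: Why the Algorithm Must Change

We use MixedGrad as specified in [2, Algorithm 1 and Theorem 1]. Take $n=d=1$, $\mathcal W=[-1,1]$ and $g_1(w)=(w-1)^2/2$, so that $\beta=R=1$.

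**Proposition 1.** *On this instance, MixedGrad with its stated parameters has error greater than $1/18$ for every $m\ge2$. The bound $80\beta R^2/2^{2m-2}$ therefore fails for $m\ge7$.*

*Proof.* Since $n=1$, the algorithm is deterministic. Epoch $k$ starts at $\bar w_k$, with $\bar w_1=0$. It takes projected gradient steps on $g_1(w)+\lambda_kw^2/2$ over $\mathcal W\cap[\bar w_k-\Delta_k,\bar w_k+\Delta_k]$, and $\bar w_{k+1}$ is the average of its iterates. The parameters are $\lambda_k=2^{5-k}$, $\Delta_k=2^{1-k}$ and $\eta_k\le1/(2\sqrt{3T_1})<1/17$.

As $\eta_k(1+\lambda_k)<1$, a gradient step from $z$ lands between $z$ and $1/(1+\lambda_k)$. Projection onto an interval containing $z$ preserves this property. Hence the first two epochs never pass $1/9$. The later epochs together move by at most $\sum_{k\ge3}\Delta_k=1/2$. So $\bar w_{m+1}\le11/18<2/3$, whereas the minimizer is $1$. $\square$

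The proof in [1, 2] uses the claim that the epoch solutions converge to a minimizer of $\mathcal G$. That claim fails in this example.
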